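\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\step}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\MLP}{MLP}

\title{Unique Node IDs in Directed Multigraphs\\ from Linear Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Egressy et al.\ (AAAI 2024): a graph neural network with ego IDs, port numbering, and reverse message passing can give every node of a connected directed multigraph its own ID. The original proof has the network simulate a breadth-first labeling algorithm. We show that no such algorithm is needed, because a linear network with one number per node and random weights already assigns unique IDs. Its states are polynomials in the weights, and no two nodes share a monomial.

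The same network, run for about twice as many layers, encodes the whole graph in the state of the ego node. This gives a self-contained proof that GIN with the three adaptations detects every directed subgraph pattern.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph neural networks (GNNs) are often applied to directed multigraphs, such as networks of financial transactions, where the signal of interest is a subgraph pattern. Standard message passing misses patterns as simple as cycles. \citet{egressy2024} overcome this by combining three adaptations: reverse message passing, port numbering, and ego IDs. Their main theorem (Theorem~4.4) says that a network with all three can compute unique node IDs on any connected directed multigraph. They deduce that GIN, so adapted, can detect any directed subgraph pattern (Corollary~4.4.1).

Their proof builds the IDs by breadth-first search. Each node records whether it is waiting, active, or finished. Active nodes append port numbers to their IDs and offer the results to their neighbors, who keep the smallest offer. Uniqueness is shown by comparing lengths across levels and by induction within a level. The algorithm is then simulated by a GNN, using min aggregation and the universal approximation theorem. The corollary also needs a Turing universality theorem of \citet{loukas2020}.

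Much of this work goes into selecting one route from the ego node to each other node. Our proof adds up all the routes, which is what a linear network does anyway. The port numbers along a route determine where it ends, so the sums at two different nodes have no term in common.

\textbf{Our contributions.}
(1) We prove the unique ID theorem in a few lines, under the same hypotheses and with the same number of layers. The proof has no scheduling, no tie-breaking, and no approximation argument.
(2) The proof shows more: sum aggregation suffices, and almost every choice of weights works on all graphs at once.
(3) We derive subgraph detection, and the undirected versions of both results, from the same formula. No expressivity theorem from the literature is used.

\section{Related Work}
\label{sec:related}

The three adaptations come from \citet{jaume2019}, \citet{sato2019}, and \citet{you2021}. The results that we reprove are due to \citet{egressy2024}, and we know of no later simplification of their proof. \citet{ganesan2026} studies which adaptations particular patterns require, and cites their result for general patterns. \citet{bilgi2026} propose a permutation-equivariant alternative to port numbering.

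That a sequence of ports leads from a given node to at most one node is a basic fact about anonymous networks \citep{angluin1980,yamashita1996}. It underlies both the original proof and ours. It also suggests a third route: show by induction on the distance from the ego node that color refinement separates all nodes, and then simulate color refinement with the injective multiset encoders of \citet{xu2019}. Our proof needs neither step.

Our layer is a scalar relational convolution \citep{schlichtkrull2018} with ports as relations. \citet{zhu2021} use the fact that such layers, started from the indicator of a node, compute sums over walks. \citet{you2021} use ego IDs to count closed walks. Encoding words as monomials, with a separate variable for each letter and position, is a technique from the equivalence testing of weighted automata \citep{kiefer2013}. \citet{amir2023} and \citet{bravo2024} use generic weights to simulate color refinement with one-dimensional states; their arguments rest on a non-polynomial analytic activation. Finally, recovering a rooted labeled graph from its closed walks is familiar from the folded graphs of \citet{stallings1983}. Our contribution is to apply these ideas to the present theorem.

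\section{Background}
\label{sec:background}

\subsection{Directed Multigraphs and Port Numbers}

Let $G$ be a finite directed multigraph, possibly with loops. Distance, diameter, and connectivity ignore edge directions. We write $[\,\cdot\,]$ for the indicator of a condition.

In a \emph{port numbering}, each node numbers its distinct in-neighbors $1,2,\dots$ in any order, and separately does the same for its out-neighbors. An edge $e=(u,v)$ carries the pair $P(e)=(i,j)$, where $i$ is the number of $u$ among the in-neighbors of $v$, and $j$ is the number of $v$ among the out-neighbors of $u$. Parallel edges thus carry the same pair. As in \citet{egressy2024}, both endpoints see both numbers.

\medskip\noindent
\textbf{Subgraph Detection.}\hspace{0.2cm}
For a fixed directed multigraph $H$, the task is to decide whether a given node $r$ lies in a \emph{copy} of $H$, that is, a subgraph of $G$ isomorphic to $H$. The subgraph need not be induced.

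\subsection{Message Passing Neural Networks}

Each layer of a message passing neural network (MPNN) updates the state of a node from its old state and an aggregate of messages, one per incoming edge. A message depends on the sender's state and on the edge features, here $P(e)$. \emph{Reverse message passing} (reverse MP) adds a separate aggregate over the outgoing edges. An \emph{ego ID} is the input feature $[v=r]$, which marks one node $r$. We ignore all other input features.

By \emph{GIN} we mean the network of \citet{xu2019} with edge features \citep{hu2020}, with messages in the form used by \citet{fey2019}. With the three adaptations, its initial vector state $z(v)$ is a linear function of the ego ID, and a layer computes
\begin{align*}
g_{in}(v)&=z(v)+\sum_{e=(u,v)}\ReLU\bigl(z(u)+\eta(P(e))\bigr),\\
g_{out}(v)&=z(v)+\sum_{e=(v,u)}\ReLU\bigl(z(u)+\eta(P(e))\bigr),\\
z'(v)&=\MLP_{in}(g_{in}(v))+\MLP_{out}(g_{out}(v)).
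\end{align*}
Here $\eta$ is a learnable embedding of the port pairs, and the MLPs are ReLU networks.

\section{Methods}
\label{sec:methods}

We first define the network. We then read node IDs from its states, and subgraph patterns from its state at the ego node.

\subsection{Linear Message Passing}

A \emph{step} $u\step{a}v$ is a way for information to pass from $u$ to $v$ in one layer, and $a$ is its \emph{label}. Each edge $e=(u,v)$ gives a forward step from $u$ to $v$ with label $P(e)$, and a reverse step from $v$ to $u$ with label $-P(e)$. Each node also has one idle step to itself, with label $0$. A nonzero label contains the direction and the sender's port number, so
\begin{equation}
\text{the start and the label of a step determine its end.}
\tag{$*$}\label{eq:port}
\end{equation}

The network has a weight $\theta_{t,a}>0$ for each layer $t$ and label $a$, and computes
\begin{equation}
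h^{(0)}(v)=[v=r],\qquad
h^{(t)}(v)=\sum_{u\step{a}v}\theta_{t,a}\,h^{(t-1)}(u).
\label{eq:layer}
\end{equation}
The sum is over all steps that end at $v$, with parallel steps counted separately. This is an MPNN with the three adaptations: the forward steps form the incoming aggregate, the reverse steps form the outgoing aggregate, and the idle step supplies the old state. On inputs of bounded size, it is also a GIN.

\begin{proposition}
\label{prop:gin}
Fix the weights and integers $m,L\ge1$. There is an $L$-layer GIN with the three adaptations that computes $h^{(L)}$ exactly on all inputs with at most $m$ edges.
\end{proposition}

The ReLU in each message sorts the messages by label; see Appendix~\ref{app:gin}.

\subsection{Unique Node IDs}

Call the weights \emph{generic} if no nonzero polynomial with integer coefficients vanishes on them. Independent uniform samples from $(0,1)$ are generic with probability one, since there are countably many such polynomials and each vanishes with probability zero. We fix one generic choice, to be used for all inputs.

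\begin{theorem}
\label{thm:ids}
In any port-numbered directed multigraph with ego node $r$, if $v$ is within distance $T$ of $r$, then $h^{(T)}(v)\ne h^{(T)}(v')$ for all $v'\ne v$. In particular, if the multigraph is connected and has diameter at most $T$, then $h^{(T)}$ assigns unique node IDs.
\end{theorem}

The idea is that a walk from $r$ to $v$ contributes a monomial to $h^{(T)}(v)$ which, by \eqref{eq:port}, appears at no other node. The full proof is in Appendix~\ref{app:ids}.

\subsection{Subgraph Detection}

To detect a pattern, the ego node must learn how the other nodes are joined. For this we let the same network run longer. Write $G_T$ for the sub-multigraph induced by the nodes within distance $T$ of $r$.

\begin{proposition}
\label{prop:ball}
The number $h^{(2T+1)}(r)$ determines $(G_T,r)$: if two inputs give the same number, then their multigraphs $G_T$ are isomorphic by a map that preserves the ego node.
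\end{proposition}

The proof, in Appendix~\ref{app:ball}, counts walks that go out for $T$ steps, take one more step, and return in $T$ steps. Adding a readout MLP gives subgraph detection (Appendix~\ref{app:detect}).

\begin{corollary}
\label{cor:detect}
Fix $H$, $T$, and $m$. Some GIN with the three adaptations, $2T+1$ layers, and a readout MLP at $r$ decides whether $r$ lies in a copy of $H$ in $G_T$. It is correct for every directed multigraph $G$ with at most $m$ edges, every port numbering, and every ego node $r$.
\end{corollary}

If $G$ is connected with diameter at most $T$, then $G_T=G$, so any pattern can be detected. If $H$ is connected, then $T=|V(H)|-1$ suffices for any $G$, because every copy of $H$ through $r$ lies in $G_T$.

The bound $m$ is needed only to obtain finite ReLU networks. The original corollary is derived in the model of \citet{loukas2020}, which allows states of unbounded size and arbitrary computable layers. In that model we need no bound either: run \eqref{eq:layer} with the weights as formal variables, and use the proof of Proposition~\ref{prop:ball} as a decoding algorithm.

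Only the labels change for undirected graphs, where reverse MP plays no role (Appendix~\ref{app:undirected}).

\begin{theorem}
\label{thm:undirected}
All the statements above hold for simple undirected graphs, using only ego IDs and port numbering.
\end{theorem}

\subsection{Complexity \& Precision}

A layer of \eqref{eq:layer} stores one number per node and takes $O(|V(G)|+|E(G)|)$ arithmetic operations. Real weights let one network serve graphs of all sizes, but they are not essential. On a finite set of inputs, our proofs need only finitely many nonzero polynomials not to vanish. Their product is nonzero at some point with positive integer coordinates, so integer weights suffice.

The original construction is explicit, uses min aggregation, and gives IDs of $O(T\log n)$ bits on $n$ nodes. Our argument recovers these properties too (Appendix~\ref{app:primes}).

\begin{proposition}
\label{prop:primes}
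Theorem~\ref{thm:ids} also holds if the sum in \eqref{eq:layer} is replaced by a maximum and the weights are distinct primes. For graphs with at most $n$ nodes and $1\le T\le n$, the IDs can then be taken to have $O(T\log n)$ bits. Negating all states gives the same result for min aggregation.
\end{proposition}

\section{Conclusion}

This work has shown that, with ego IDs, port numbering, and reverse MP, unique node IDs arise from linear message passing for almost every choice of weights. One expansion over walks proves this, and the same expansion at the ego node gives subgraph detection. Like the original results, ours concern expressivity in exact arithmetic, and the readout MLP may be very large. Future work could examine how much of the separation survives in trained networks at low precision.

\begin{thebibliography}{99}\small

\bibitem[Amir et~al.(2023)]{amir2023}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym.
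Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.

\bibitem[Angluin(1980)]{angluin1980}
D.~Angluin. Local and global properties in networks of processors. \emph{STOC}, 1980.

\bibitem[Bilgi and Atasu(2026)]{bilgi2026}
H.~\c{C}. Bilgi and K.~Atasu.
MEGA: Message passing neural networks for multigraphs with edge attributes. \emph{TMLR}, 2026. arXiv:2412.00241.

\bibitem[Bravo et~al.(2024)]{bravo2024}
C.~Bravo, A.~Kozachinskiy, and C.~Rojas.
On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

\bibitem[Egressy et~al.(2024)]{egressy2024}
B.~Egressy, L.~von Niederh\"ausern, J.~Blanu\v{s}a, E.~Altman, R.~Wattenhofer, and K.~Atasu.
Provably powerful graph neural networks for directed multigraphs. \emph{AAAI}, 2024. arXiv:2306.11586.

\bibitem[Fey and Lenssen(2019)]{fey2019}
M.~Fey and J.~E. Lenssen.
Fast graph representation learning with PyTorch Geometric. arXiv:1903.02428, 2019. See the library's \texttt{GINEConv} layer.

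\bibitem[Ganesan(2026)]{ganesan2026}
A.~Ganesan.
A tight expressivity hierarchy for GNN-based entity resolution in master data management. arXiv:2603.27154, 2026.

\bibitem[Hu et~al.(2020)]{hu2020}
W.~Hu, B.~Liu, J.~Gomes, M.~Zitnik, P.~Liang, V.~Pande, and J.~Leskovec.
Strategies for pre-training graph neural networks. \emph{ICLR}, 2020.

\bibitem[Jaume et~al.(2019)]{jaume2019}
G.~Jaume, A.~Nguyen, M.~Rodr\'iguez Mart\'inez, J.-P. Thiran, and M.~Gabrani.
edGNN: A simple and powerful GNN for directed labeled graphs. arXiv:1904.08745, 2019.

\bibitem[Kiefer et~al.(2013)]{kiefer2013}
S.~Kiefer, A.~Murawski, J.~Ouaknine, B.~Wachter, and J.~Worrell.
On the complexity of equivalence and minimisation for $\mathbb{Q}$-weighted automata. \emph{Logical Methods in Computer Science}, 2013. arXiv:1302.2818.

\bibitem[Loukas(2020)]{loukas2020}
A.~Loukas. What graph neural networks cannot learn: Depth vs width. \emph{ICLR}, 2020.

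\bibitem[Sato et~al.(2019)]{sato2019}
R.~Sato, M.~Yamada, and H.~Kashima.
Approximation ratios of graph neural networks for combinatorial problems. \emph{NeurIPS}, 2019.

\bibitem[Schlichtkrull et~al.(2018)]{schlichtkrull2018}
M.~Schlichtkrull, T.~N. Kipf, P.~Bloem, R.~van~den Berg, I.~Titov, and M.~Welling.
Modeling relational data with graph convolutional networks. \emph{ESWC}, 2018.

\bibitem[Stallings(1983)]{stallings1983}
J.~R. Stallings. Topology of finite graphs. \emph{Inventiones Mathematicae}, 71:551--565, 1983.

\bibitem[Xu et~al.(2019)]{xu2019}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks? \emph{ICLR}, 2019.

\bibitem[Yamashita and Kameda(1996)]{yamashita1996}
M.~Yamashita and T.~Kameda.
Computing on anonymous networks: Part I---Characterizing the solvable cases. \emph{IEEE Transactions on Parallel and Distributed Systems}, 7(1):69--89, 1996.

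\bibitem[You et~al.(2021)]{you2021}
J.~You, J.~Gomes-Selman, R.~Ying, and J.~Leskovec.
Identity-aware graph neural networks. \emph{AAAI}, 2021.

\bibitem[Zhu et~al.(2021)]{zhu2021}
Z.~Zhu, Z.~Zhang, L.-P. Xhonneux, and J.~Tang.
Neural Bellman-Ford networks: A general graph neural network framework for link prediction. \emph{NeurIPS}, 2021. arXiv:2106.06935.

\end{thebibliography}

\appendix

\section{Proofs}

A \emph{walk} is a sequence of steps, each starting where the previous one ends. It \emph{spells} the word formed by its labels. Let $N(w,v)$ be the number of walks from $r$ to $v$ that spell $w$.

\subsection{Proof of Theorem~\ref{thm:ids}}
\label{app:ids}

\begin{proof}
Expanding \eqref{eq:layer} gives one term for each walk of $T$ steps from $r$ to $v$:
\begin{equation}
h^{(T)}(v)=\sum_{w=a_1\cdots a_T}N(w,v)\,\theta_{1,a_1}\cdots\theta_{T,a_T}.
\label{eq:walks}
\end{equation}
Different words have different monomials, since each layer has its own weights. Take a shortest walk from $r$ to $v$, pad it with idle steps to length $T$, and let $w$ be the word it spells. By \eqref{eq:port}, every walk from $r$ that spells $w$ ends at $v$. So the monomial of $w$ occurs in $h^{(T)}(v)$ and not in $h^{(T)}(v')$. Their difference is therefore a nonzero integer polynomial, which does not vanish at generic weights.
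\end{proof}

\subsection{Proof of Proposition~\ref{prop:gin}}
\label{app:gin}

\begin{proof}
The states $h^{(t)}(v)$ are nonnegative. For $t\le L$ and at most $m$ edges they have a common upper bound $K$, since each sum in \eqref{eq:layer} has at most $2m+1$ terms and only finitely many weights occur.

Index the coordinates of $z$ by $b\in\{0\}\cup\{1,\dots,m\}^2$, and set $\eta(a)_b=-K[a\ne b]$. Before layer $t$, let every coordinate of $z(v)$ hold $h^{(t-1)}(v)$; for $t=1$ this is the ego ID. For $0\le h\le K$ we have
\[
\ReLU\bigl(h-K[a\ne b]\bigr)=h\,[a=b].
\]
Hence $g_{in}(v)_0=g_{out}(v)_0=h^{(t-1)}(v)$, and for $b\ne0$,
\[
g_{in}(v)_b-g_{in}(v)_0=\sum_{u\step{b}v}h^{(t-1)}(u),\qquad
g_{out}(v)_b-g_{out}(v)_0=\sum_{u\step{-b}v}h^{(t-1)}(u).
\]
So $h^{(t)}(v)$ is a linear function of $g_{in}(v)$ plus a linear function of $g_{out}(v)$. ReLU networks represent linear maps exactly, as $x=\ReLU(x)-\ReLU(-x)$. The two MLPs can therefore write $h^{(t)}(v)$ into every coordinate.
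\end{proof}

\subsection{Proof of Proposition~\ref{prop:ball}}
\label{app:ball}

\begin{proof}
By \eqref{eq:walks} and genericity, $h^{(2T+1)}(r)$ determines $N(w,r)$ for every word $w$ of length $2T+1$. We recover $(G_T,r)$ from these counts.

For a word $x$ of length $T$, let $n_x$ be the number of walks from $r$ that spell $x$. If $n_x>0$, then by \eqref{eq:port} these walks all end at one node $v_x$. The nodes $v_x$ are exactly the nodes of $G_T$, and $v_{0\cdots0}=r$.

Each step with label $a$ has an opposite step with label $\bar a=-a$. For $y=a_1\cdots a_T$, write $\bar y=\bar a_T\cdots\bar a_1$. Reversal is a bijection between the walks from $r$ that spell $y$ and the walks to $r$ that spell $\bar y$. Cutting a closed walk at its middle step thus gives
\[
N(x\,a\,\bar y,\;r)=n_x\,n_y\cdot\#\{\text{steps }v_x\step{a}v_y\},
\]
where the right side is read as $0$ if $n_xn_y=0$.

With $a=0$ and $y=x$ this count is $n_x^2$, so we know every $n_x$. Now let $n_x,n_y>0$. The count for $a=0$ tells us whether $v_x=v_y$. Summing the counts over all forward labels $a$ and dividing by $n_xn_y$ gives the number of edges from $v_x$ to $v_y$.
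\end{proof}

\subsection{Proof of Corollary~\ref{cor:detect}}
\label{app:detect}

\begin{proof}
By Proposition~\ref{prop:gin}, a GIN computes $h^{(2T+1)}(r)$. By Proposition~\ref{prop:ball}, this number determines the correct answer. It depends only on the port-numbered component of $r$, so it takes finitely many values on inputs with at most $m$ edges. Interpolate the correct answers at these values by a continuous piecewise linear function of one variable. Such a function is a ReLU network with one hidden layer, and we use it as the readout.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undirected}}
\label{app:undirected}

\begin{proof}
If the edge $\{u,v\}$ has port $i$ at $u$ and port $j$ at $v$, label the step from $u$ to $v$ by $a=(i,j)$ and its opposite by $\bar a=(j,i)$. Keep the idle steps, with $\bar0=0$. Then \eqref{eq:port} holds, and the proofs above apply with two changes. In Appendix~\ref{app:gin} there is a single aggregate, with $\eta$ applied to the label of each incoming step. In Appendix~\ref{app:ball} the last sum runs over all nonzero labels.
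\end{proof}

\subsection{Proof of Proposition~\ref{prop:primes}}
\label{app:primes}

\begin{proof}
Multiplication by a positive weight commutes with taking a maximum. So $h^{(T)}(v)$ is the largest product $\theta_{1,a_1}\cdots\theta_{T,a_T}$ over the walks of $T$ steps from $r$ to $v$, or $0$ if there are none. If $v$ is within distance $T$ of $r$, factoring $h^{(T)}(v)$ gives the word of such a walk, and by \eqref{eq:port} this word determines $v$.

On at most $n$ nodes there are at most $2n^2+1$ labels, whatever the edge multiplicities. The first $T(2n^2+1)$ primes therefore suffice, and each has $O(\log n)$ bits.
\end{proof}

\end{document}
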